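# Longest-Edge Bisection Attains Kearfott's Rate on Every Well-Shaped Simplex: A Limit for Tree Search over Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mix&Match algorithm searches over mixtures of $K$ data sources by bisecting the mixture simplex along longest edges. Its regret bound rests on Kearfott's 1978 estimate that cells shrink by $\sqrt3/2$ every $K-1$ levels, although volume alone would allow $1/2$. We prove that $\sqrt3/2$ is the true asymptotic rate as $K\to\infty$, however ties are broken. The same holds for every initial simplex with comparable edge lengths. The proof combines a universality theorem for bisection with a stable periodic orbit. On a simple instance, it follows that the partition raises the near-optimality dimension from $(K-1)/2$ to more than $4.3(K-1)$.

## 1 Introduction

Optimistic tree search needs to know how quickly its cells shrink. In Mix&Match, Faw et al. [1] obtain this from Kearfott's bound [2]. Their Corollary 1 turns the bound into the parameter $\rho_2=(\sqrt3/2)^{1/(K-1)}$, which determines their regret exponent.

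This looks like an easy place to improve the analysis. For triangles the true constant is $1/2$. The search also starts from a regular simplex, whose many ties can be broken as one likes. We show that neither fact helps. Our contributions are as follows.

**(i) The sharp rate.** For large $K$, every longest-edge partition of the mixture simplex has an infinite branch that shrinks by only $\sqrt3/2-o(1)$ per $K-1$ levels (Theorem 4). This holds for every simplex in which enough vertices have comparable distances.

**(ii) Universality.** Every finite point configuration appears, to any accuracy, as a face of a descendant of such a simplex (Theorem 1).

**(iii) The cost for mixture search.** The base $\sqrt3/2$ in [1, Corollary 1] cannot be lowered, even with a prefactor depending arbitrarily on $K$. A different partition makes the near-optimality dimension more than eight times smaller on a simple instance (Corollary 5).

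## 2 Related Work

Kearfott [2] proved the upper bound in all dimensions. Stynes [3] and Adler [4] showed that a triangle generates finitely many shapes, so the planar constant is $1/2$.

Degenerating branches were found only recently. Korotov [5] and Adiprasito, Kalmanovich and Solomon [6] give degenerating tetrahedra. The latter also prove degeneration on an open set of 4-simplices and for most Gaussian simplices. Korotov and Křížek [7] extend the recurrence of [5] to every dimension. To our knowledge, none of these works approaches the constant $\sqrt3/2$ or determines the rate for the regular simplex.

Three of our ingredients have precedents there: attracting periodic orbits of degenerate configurations [6], extra vertices that each cost a bisection [7], and waiting until a prescribed edge is longest [5].

On the search side, [1] builds on [8, 9]. Maubach's bisection [10], which ignores edge lengths, achieves the constant $1/2$.

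## 3 Problem Setting and Model

### 3.1 Mixture model

As in [1], $\triangle$ is the simplex of mixtures of $K$ sources, $w^*(\alpha)$ is the optimal model for $\alpha\in\triangle$, and $G(\alpha)$ is its validation loss. Given a hierarchical partition, call $(\nu_2,\rho_2)$ *valid* if $G$ varies by at most $\nu_2\rho_2^h$ on every cell of height $h$.

The near-optimality dimension $d(\nu_2,\rho_2)$ is the infimum of the $d$ for which $O(\rho_2^{-dh})$ cells of height $h$ meet $\{G\le\min G+3\nu_2\rho_2^h\}$. Up to logarithms, the regret guarantee of [1] with budget $\Lambda$ is $\Lambda^{-1/(d+O(1))}$.

### 3.2 Partition model

A *longest-edge partition* selects a longest edge in each cell, with ties broken arbitrarily. Each of the two children replaces one end of that edge by its midpoint.

Kearfott's theorem states that, for a simplex $S$ with $K$ vertices, cells of height $h$ have diameter at most $(\sqrt3/2)^{\lfloor h/(K-1)\rfloor}\operatorname{diam}S$.

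## 4 Problem Formulation

Let $\Delta_h$ be the largest diameter at height $h$. We study the *rate* $\liminf_h\Delta_h^{(K-1)/h}$, which lies in $[1/2,\sqrt3/2]$.

Following a branch is a game. The partition selects a longest edge, and we choose which end *moves* to the midpoint. We can *force* an outcome if we can reach it against every partition. We use two observations throughout.

**Faces.** We may play on a subset of the vertices, called a face, and discard vertices from it at any time. Whenever the selected edge has an end outside the face, we move that end. Diameters tend to zero, so an edge of the face is eventually selected. It is then a longest edge of the face.

**Small errors.** A strategy of bounded length that works on a configuration against all ties also works on all nearby configurations. It visits finitely many positions, and at each one a longest edge of the perturbed configuration is longest in the exact one.

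## 5 Construction

**One vertex can move once per factor $\sqrt3/2$.** Take orthonormal $e_k$ and set $y_k=c_k+q^{k/2}e_k$ and $c_{k+1}=(c_k+y_k)/2$. For $q<3/4$, the longest edge among $c_k,y_k,y_{k+1},\dots$ is $c_ky_k$. A *runner* can therefore visit $c_0,c_1,\dots$, using up one *helper* $y_k$ at each step. If almost all vertices are near-copies of the runner, each step takes almost $K$ bisections.

**Helpers must be recycled.** An infinite branch has only $K$ vertices. We keep a rigid cluster, the *store*, whose shape encodes the helpers' starting positions. In a reset round, each used helper moves halfway to its own store point and lands in its next position.

**The store must keep pace.** It should halve only once per halving of the scale, so we alternately carry it along and set it down. Long stretches of this make the cost of the reset negligible.

**The cycle must be reached.** The cycle is stable, so it suffices to reach its neighborhood and gather most vertices at the runner.

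## 6 Theoretical Results

Theorems 1–3 and Corollary 5 are proved in the appendices.

### 6.1 Regular faces generate every configuration

**Theorem 1.** *For every finite Euclidean configuration $Z$ and every $\eta>0$ there is $N$ with the following property. From any face sufficiently close to a regular simplex with $N$ vertices, we can force a face that is within $\eta$ of $Z$ after a similarity.*

### 6.2 Most vertices can be gathered

Call a face *$\delta$-rich* if, after a similarity, it is the disjoint union of:

- a *net*, which comes within $\delta$ of every point in the unit ball of a subspace of dimension at least $1/\delta$;
- a possibly empty *herd*, which lies within $\delta$ of the origin.

**Theorem 2.** *There is $c_0>0$ such that for every $\delta>0$ there is $\delta'>0$ with the following property. Given a $\delta'$-rich face and a set $U$ of other vertices, we can force a $\delta$-rich face whose net is part of the old net and whose herd contains the old herd and at least $c_0|U|$ vertices of $U$.*

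### 6.3 A stable cycle runs at almost Kearfott's rate

**Theorem 3.** *For every $\varrho<\sqrt3/2$ there are a finite configuration $Z$ with a marked point, $\delta,c>0$, and $\lambda\in(0,1)$, $N\ge1$ with $\lambda\ge\varrho^N$, such that the following holds.*

*Suppose a face has one vertex within $\delta$ of each unmarked point and any number of vertices within $\delta$ of the marked point. Then we can force an infinite sequence of periods, in each of which every marked vertex moves at least $N$ times. After $t$ periods the face has diameter at least $c\lambda^t$.*

### 6.4 Putting it together: the exact rate

**Theorem 4.** *For all $C\ge1$ and $\varrho<\sqrt3/2$ there is $K_0$ with the following property. Let $S$ be a simplex with $K\ge K_0$ vertices, $K_0$ of which have all mutual distances within a factor $C$ of each other. Then every longest-edge partition of $S$ has a branch $S_0\supset S_1\supset\cdots$ such that, for some $c>0$,*
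$$\operatorname{diam}S_h\ge c\,\varrho^{h/(K-1)}\qquad\text{for all }h.$$

*Proof.* Apply Theorem 3 with some $\varrho'\in(\varrho,\sqrt3/2)$, and fix $\eta>0$ with $\varrho'^{1/(1-\eta)}>\varrho$. Choose $J$ with $(1-c_0)^J<\eta/2$.

Color the edges among the $K_0$ vertices by approximate length. Ramsey's theorem gives a large, nearly regular face. Theorem 1 turns it into a net fine enough for $J$ applications of Theorem 2. The size of this net does not depend on $K$, so the final herd has at least $(1-\eta)K$ vertices.

Select from the final net an approximate copy of $Z$ with the herd at its marked point. Each period then takes at least $(1-\eta)KN$ bisections and scales the face by $\lambda\ge\varrho'^N$. ∎

The theorem covers $\triangle$, with $C=1$. It also covers Gaussian simplices with probability tending to one.

**Corollary 5.** *Let source $i$ be a point mass at the $i$th basis vector, with loss $\frac12|w-x|^2$. Fix $\varrho<\sqrt3/2$ and let $K$ be large enough. For every longest-edge partition of $\triangle$ and almost every target mixture $\alpha^*$, every valid pair satisfies*
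$$\rho_2\ge\varrho^{1/(K-1)},\qquad d(\nu_2,\rho_2)\ge4.31(K-1).$$
*For Maubach's partition, $\rho_2=2^{-1/(K-1)}$ is valid with a suitable $\nu_2$, and gives $d=(K-1)/2$.*

**Remark.** The threshold $K_0$ is very large. Corollary 5 limits the guarantee that [1] can obtain from longest-edge partitions, and says nothing about other algorithms. We have not removed the hypothesis on distances in Theorem 4.

## Appendix A: Universality

Call a configuration *attainable* if, from enough orthonormal vectors, a bounded strategy forces it to any prescribed accuracy, up to similarity. By Section 4, anything that can be forced to any accuracy from attainable configurations by bounded strategies is attainable. We must show that every configuration is attainable.

**Lemma 6 (trees).** *Give the nodes of a finite complete rooted tree orthonormal vectors, and give depth $i$ a weight $\lambda_i$. Place each leaf at $\sum_i\sqrt{\lambda_i}\,e_{v_i}$, where $v_i$ is its ancestor at depth $i$. If the weights are distinct powers of two, this configuration is attainable.*

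*Proof.* To *pair* an orthonormal set, move one end of each selected edge and discard the other. After scaling by $\sqrt2$, the midpoints are orthonormal.

Pair an odd number of vectors, leaving one vertex $y$ over. The longest edges now contain $y$. Move as many vertices toward $y$ as desired, and call them *clients*. Discard $y$ and pair the rest, the *supply*. We now have the following invariant:

- the supply is orthonormal and orthogonal to the clients;
- the clients have a common squared norm $\nu\in(1,2)$, and squared distances at most $2$.

Label the clients as the leaves of a tree with very large branching. A *pass at depth $i$* goes as follows. While an unmoved client remains, the longest edges join such clients to the supply, since these have squared length $\nu+1$ and all others have at most $2$. Move the client, and color it by the supply vector used.

As soon as a depth-$i$ node has a monochromatic $B$-branching subtree of leaves, keep those leaves. Discard the node's other leaves and that supply vector. With $N$ supply vectors and branching $NB$ below depth $i$, pigeonholing from the leaves upward shows that every node finishes. Different nodes finish with different colors.

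Pair the remaining supply and scale by $\sqrt2$. The invariant holds again, with $(\nu+1)/2$ in place of $\nu$. To finish with branching $B$ and $N'$ supply vectors, prune to branching $B$ down to depth $i$ and take $N=2N'+B^i$. All sizes can therefore be chosen backward.

A pass halves the existing weights and adds weight $1/2$ at depth $i$. A pass at depth $0$ adds only a common vector. Do one pass at each positive depth, in order of increasing $\lambda_i$, with passes at depth $0$ in between to set the ratios. Many initial passes at depth $0$ make the original differences between clients negligible. ∎

**Lemma 7 (cubes).** *Every list of $P$ points of $\{0,1\}^d$ is attainable.*

*Proof.* Use Lemma 6 with a huge first weight, second weight $1$, and a vanishing last weight. This gives many coincident clients, far from $m$ mutually orthogonal groups of helpers and orthogonal to all of them. Each group is a unit vector plus a binary tree whose weights, chosen below, sum to less than $1$.

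We run $2m$ rounds, in each of which every client moves once toward a helper. The first weight is so large that no other edge is selected. All helpers have the same norm, so a client $x$ uses a helper $y$ minimizing $\langle x,y\rangle$.

In each of the first $m$ rounds, keep only the largest class of clients that used the same helper. Each round visits a new group. Number the groups in order of visit, let $p_j$ be the helper used in group $j$, and keep $P$ clients.

In round $m+j$, every client has component $2^{j'-j-m}p_{j'}$ in each group $j'\ge j$. Hence group $j$ is used, and we discard it afterward. Clients are selected in decreasing order of norm.

If we leave one helper in group $j$, the round only scales the clients by $1/2$. Suppose instead that we leave two helpers $a,b$ with $\langle p_j,b-a\rangle=w>0$. Clients use $a$ until we discard it, and then use $b$. Any chosen final segment of the order thus gains the vector $(b-a)/2$, and gains $2^{-m-1}w$ in squared norm, relative to the other clients. Call this an *operation*.

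Perform operation $i$ in round $m+ik$, where $k$ is large. Given powers of two $u_i<U_i$, give levels $2i-1$ and $2i$ of the binary trees the weights $4^{-ik}u_i$ and $4^{-ik}U_i$. Let $a$ and $b$ leave the branch of $p_{ik}$ at these two levels, respectively.

Undo the scaling by $1/2$ per round. In fixed units, operation $i$ then raises squared norms by $u_i$. It adds a vector in a new orthogonal direction, of squared length proportional to $u_i+U_i+o(1)$ as $k\to\infty$.

For each of the $d$ coordinates, do the following.

1. Apply $P$ operations, each to the last client alone, with $U_i=2u_i$. Choose the $u_i$ distinct and larger than the current spread of squared norms. Each client is raised once, so we can produce any order. (The first time, clients are named as they are raised.) Put last those whose coordinate is $1$.
2. Apply to these clients one operation with $U_i=1$ and with $u_i$ too small to change the order.

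All the $u_i$ can be scaled down together, so only the second steps affect the limiting configuration. ∎

*Proof of Theorem 1.* Splitting coordinates into equal parts shows that lists of vertices of any box are attainable. By approximation, assume that each point of $Z$ is the mean of $2^k$ points of $\{0,1\}^d$. Put these on the leaves of a binary tree, one tree for each point of $Z$.

Give the nodes $l$ levels above the leaves distinct normalized rows of a Hadamard matrix, using a separate coordinate block for each $l$. Place a leaf carrying $v$ at
$$\theta^{k+1}v+\sum_{l=1}^k\pm\,\theta^lu_l,$$
where $u_l$ is its ancestor's row and the sign records its side of that ancestor. Each coordinate takes at most two values, so these points are vertices of a box.

For small $\theta$, at stage $l$ siblings have squared distance $(4+o(1))\theta^{2l}$ and all other pairs have at most $(2+o(1))\theta^{2l}$. Move one sibling and discard the other. The $l$th term cancels exactly, and after $k$ stages $\theta^{k+1}Z$ remains. ∎

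## Appendix B: The Stable Cycle

### B.1 Safe rounds

In a *round*, each *mover* $z$ moves halfway to a *target* $z^+$, which is not a mover. Put $\ell(z)=|z-z^+|^2$. The round is *safe* if there is $\theta$ such that:

- $\theta\le\ell(z)<2\theta$ for every mover;
- with $\ell(w)=\theta$ for non-movers, $|z-w|^2<\max\{\ell(z),\ell(w)\}$ for every pair other than a mover and its target.

Safety is an open condition, and duplicating a mover preserves it.

**Lemma 8.** *We can force any safe round.*

*Proof.* Let $\ell^*$ be the largest $\ell(z)$ among movers that have not yet moved. By induction, those that have moved satisfy $\ell(z)\ge\ell^*$. It suffices to check pairs containing a new midpoint $z'$. If $w$ has not moved, then
$$|z'-w|^2=\tfrac12\big(|z-w|^2+|z^+-w|^2\big)-\tfrac14\ell(z)\le\tfrac14\ell(z)+\tfrac12\ell^*<\ell^*.$$
For two midpoints,
$$4|z'-w'|^2=|z-w|^2+|z-w^+|^2+|z^+-w|^2+|z^+-w^+|^2-\ell(z)-\ell(w)<3\theta.\qquad∎$$

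### B.2 A model sequence of rounds

Fix $q\in[0.72,3/4)$. Round $k$ has a center $c_k$, a radius $r_k$, and a helper $y_k=c_k+r_ke_k$, where $e_k$ is a new orthogonal unit vector. A set called the *convoy* moves toward $y_k$, and the helper then joins it. There are three kinds of round.

- A *star* has $c_{k+1}=c_k$.
- A *stair* has $c_{k+1}=c_k+r_ke_k/2$.
- A *gate* has a second helper $c_k+r_ke_k'$, with $\langle e_k,e'_k\rangle=0.7$ in a new plane. Here $c_{k+1}=c_k+r_ke'_k/2$, and both helpers join the convoy.

The table bounds the convoy's squared distances $H$ from the center, and its squared diameter, in units of $r_k^2$. The last column lists the allowed ratios $t=r_{k+1}^2/r_k^2$.

| Type | Kind | $[H^-,H^+]$ | Squared diameter | Ratio → next type |
|---|---|---|---|---|
| 1 | star | $[2,3]$ | $4q$ | $1/(4q)\to1$; $3/5\to2$ |
| 2 | stair | $[5/6,5/3]$ | $5/3$ | $[0.7,q]\to3$ |
| 3 | stair | $[0,0.6]$ | $0.96$ | $[0.7,q]\to3,4$ |
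| 4 | gate | $[0,0.6]$ | $0.96$ | $0.42\to5$ |
| 5 | star | $[5/14,55/42]$ | see below | $1/3\to6$ |
| 6 | star | $[57/56,3]$ | $7/4$ | $1/2\to7$ |
| 7 | star | $[113/112,2]$ | $2$ | $1/2\to8$ |
| 8 | star | $[1,2]$ | $3/2$ | $1/2\to8$; $3/5\to2$ |

In types 3 and 4, the center itself may be a mover. All later helpers and centers may be present as non-movers.

**Lemma 9.** *The table's bounds propagate. All strict safety inequalities hold with slack at least $c(q)r_k^2$, except that a mover at a gate is equidistant from the two helpers.*

*Proof.* Take $r_k=1$ and $\theta=1+H^-$. A stair gives new values $H/(4t)$ and $1/(4t)$. A star gives $(1+H)/(4t)$ and $1/t$. In both cases the new squared diameter is at most $(1+H^+)/(4t)$. A gate gives $(0.15+H/4)/t$, $0.55/t$ and $0.25/t$. These formulas verify the table.

By induction, later points lie within $\sqrt t$ of $c_{k+1}$, in new directions. Their squared distance from a mover is at most $H+\frac14+t$, or $H+t$ at a star, so it is less than $H+1$. Their squared distance from a current helper is at most $\frac14+t$ at a stair, $1+t$ at a star, and $0.97$ at a gate. Each of these is less than $\theta$. The two gate helpers have squared distance $0.6$. The numbers $\theta r_k^2$ decrease geometrically, which handles pairs of later points.

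Every row has $1+H^+<2\theta$. Every row except type 5 has squared diameter below $\theta$.

For type 5, use the units of the preceding gate, so that $\theta=0.57$. The two gate helpers have squared distance $0.6$, and the first has $\ell=0.97$. The second has squared distance $0.55+H/4$ from an older convoy point, which has $\ell=0.57+H/4$. All other squared distances in the convoy are at most $0.4$. ∎

Every ratio is at least $1/3$, while moves halve displacements. Hence, if each helper is displaced by $o(r_k)$, the convoy stays within $o(r_k)$ of the model.

### B.3 The schedule

Fix $M\ge25$ and let $g\to\infty$. Constants may depend on $q$ and $M$. Put
$$\omega=\sqrt q,\quad a=\lfloor\sqrt g\rfloor,\quad n=10g,\quad \kappa=1/g,\quad \varepsilon=(2\omega)^{-n}.$$
Then $\varepsilon\le2^{-7g}$ and $2^{-2n+4g}\le\varepsilon^2\le2^{-n-5g}$.

Let $R$ be an isometry with $R^5=-I$ that cyclically permutes five orthogonal spaces. The first is spanned by a unit vector $b$ and a large space $F\perp b$. Let $V$ be the span of the $R^tb$. Choose a unit vector $u=\alpha b+\alpha'Rb$ with $\alpha,\alpha'>0$ and $\alpha\alpha'=(1-2\kappa)/(2-2\kappa)$. Then
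$$\tau=(1-\kappa)Ru-(\tfrac12-\kappa)u\ \perp\ u.$$

A period consists of the following rounds, starting from $c_0=0$.

1. First come $n$ rounds of type 1, with $r_k=\frac12(2\omega)^{-k-1}$.
2. Next come $k_0$ stairs.
3. Each block $m=1,\dots,M$ has $g-1$ stairs, a gate and $a$ stars. Stairs then continue until the radius is at most $2^{-g-a}$ times the block's first radius. Each such block has between $4g$ and $5g$ rounds.
4. Block $M+1$ has a gate, $a$ stars and $n$ stairs.
5. The last round, numbered $L$, is the *reset*.

Block $m$ starts at round $s_m$ and has its gate at round $\gamma_m$. For $n\le k<L$ the directions lie in $F$. For $k<n$ we set $e_k=R^{-1}e_{L-1-k}$.

Let $\lambda=2^{-(n+k_0+Mg+1)}$. With all stair ratios equal to $q$, we have $r_L/\lambda\asymp(2\omega)^{k_0}2^{-(M+1/2)a}$. Take the least $k_0$ with $r_L\ge\lambda$, and lower a bounded number of the first stair ratios so that $r_L=\lambda$. Then $a\le k_0=O(a)$.

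**Who moves.** The *workers* are the helpers and the runner. The runner starts at $c_{s_1}$ and joins the convoy at round $s_1$. The store moves with the convoy before $s_1$.

The *cargo* of block $m$ consists of the store and the helpers of later blocks. It moves only in rounds $s_m,\dots,\gamma_m$. Its targets are those of the convoy, except at the gate, where it uses the second helper $y'_m$. The store therefore shrinks by exactly $\lambda$ per period. We track it by a reference point $Q$, which starts at $(\frac12-\kappa)u$.

**Nominal positions.** Put
$$\sigma=\varepsilon2^{-3a/4},\qquad s=\sigma\sum_{k<n}e_k,\qquad f_m=e_{\gamma_m}-e'_{\gamma_m},$$
$$\mu_m=\varepsilon2^{-k_0-(m-1)g},\qquad p_m=c_{s_m}+\mu_mf_m.$$
The first $n$ helpers are at $r_ke_k-s/2$. The other non-gate helpers are used at their model positions.

For $m\le M$, choose $y'_m$ so that the cargo moves of block $m$ send $p_m$ to $p_{m+1}$. Choose $y'_{M+1}$ so that $Q$ lands at $c_L+\lambda(1-\kappa)Ru$. Writing $\gamma=\gamma_m$, with $Q$ taken just before the gate, this means
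$$y'_m=c_\gamma+r_\gamma e'_\gamma+2(c_{s_{m+1}}-c_{\gamma+1})+2\mu_{m+1}(f_{m+1}-f_m),\tag{1}$$
$$y'_{M+1}=c_\gamma+r_\gamma e'_\gamma+2(c_L-c_{\gamma+1})-(Q-c_\gamma)+2\lambda(1-\kappa)Ru.\tag{2}$$
The $V$-component of (2) is $2\lambda\tau$.

The first gate helper is $y_\gamma=c_\gamma+r'e_\gamma$. For $m=1$ we add $\beta^*b$ to it, where $\beta^*=2^{-n-a}\langle\tau,Ru\rangle/\alpha\asymp2^{-n-a}$. By continuity, choose $r'=(1+o(1))r_\gamma$ so that, for all $z$,
$$|z-y'_m|^2-|z-y_\gamma|^2=2\phi(z)-\phi(Q),\qquad\phi(z)=\langle z-c_\gamma,\,y_\gamma-y'_m\rangle.\tag{3}$$

Undoing the cargo moves defines a starting position $Y_j$ for each *role* $j$, meaning the runner or a helper of a round $k\ge n$. Substitution gives three facts.

- **(N1)** We have $\mu_m=O(2^{-a/2}r_{s_m})$. At round $s_m$ the cargo helpers and $Q$ are within $o(r_{s_m})$ of $c_{s_m}$. Every helper is used within $o(r_k)$ of its model position.
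- **(N2)** At round $s_m$, the vector $Q-p_m$ has norm $O(\mu_m)$ and lies in the span of $u,f_1,e_0,\dots,e_{n-1}$.
- **(N3)** Every $Y_j$ has norm $O(\varepsilon)$. It lies in $F$, with two exceptions. Role $y_{\gamma_1}$ has the extra term $\beta^*b$. Role $y'_{M+1}$ has the extra term $2^{-n-k_0}\tau$, and a term $O(\mu_1)$ in the span of $e_0,\dots,e_{n-1}$.

### B.4 Propagation of errors

The differences between two runs of the schedule, called *errors*, are averaged in the same way as positions. At round $s_1$, let $I$ be the diameter of the workers' errors, and let $D$ be that of the helpers in blocks $m\ge M-7$.

**Lemma 10.** *From round $s_m$ on, the workers' errors have diameter at most $5\cdot2^{-(m-2)g}I$. This remains true if other cargo points are included, here and in $I$.*

*For some $\Gamma=2^{11g+o(g)}$, just before the reset the diameter is at most $\lambda\Gamma(D+2^{-24g}I)$. Among workers that were in the convoy at round $s_{M-7}$, it is at most $\lambda\Gamma2^{-24g}I$.*

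*Proof.* Let $E_m$ be the convex hull, at round $s_m$, of the errors of the unused helpers and any extra cargo. Then $E_{m+1}\subset E_m$ and $\operatorname{diam}E_m\le2^{-(m-1)g}I$. Without extra cargo, $D$ may replace $I$ for $m\ge M-7$.

Let $d_m$ be the largest distance from a convoy error to $E_m$. Each move toward a helper of block $m$ halves the distance to $E_m$, so
$$d_{m+1}\le2^{-4g}d_m+\operatorname{diam}E_m,\qquad d_1\le I.$$
Hence $d_m\le2\cdot2^{-(m-2)g}I$, which gives the first claim.

Blocks $M-7,\dots,M$ contain at least $32g$ rounds, so $d_{M+1}\le2\cdot2^{-(M-1)g}(D+2^{-24g}I)$. Differences among workers already in the convoy shrink by $2^{-32g}$ over these blocks. Take $\Gamma=5\cdot2^{-(M-1)g}/\lambda$. ∎

### B.5 Closing the cycle

Let $x$ be an auxiliary point that is carried as cargo to $c_{L-n}$ in the nominal run, and then moves with the convoy. The *input* of a worker at position $z$ before the reset is $R^{-1}(z-x)/\lambda$. Call the last $n$ helpers *young* and the other workers *old*.

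Take numbers $\beta_0$ and $\beta_j$, one for each role, all in $[-g\varepsilon^2,g\varepsilon^2]$. Start role $j$ at $Y_j+\beta_jb$. The young inputs are then $2r_ke_k+\xi_k$ for $k<n$. Here $\xi_k$ is a multiple of $R^{-1}b$ that depends only on $\beta$, and $|\xi_k|\le2^{n-k+o(g)}\varepsilon^2$. Start helper $k<n$ at
$$r_ke_k+(\xi_k-s)/2+\beta_0b.\tag{4}$$

The errors from the nominal run lie in $V$. They are $o(r_k)$ during the first $n$ rounds and at most $2^{o(g)}\varepsilon^2$ afterward. By Lemma 10, their diameter is $o(\mu_{m+1})$ in each block $m\le M$, and at most $2^{-3g}\lambda$ in the last block. Up to translation, the run therefore stays within $o(r_k)$ of the model. At the end,
$$Q-x=\lambda\big((1-\kappa)Ru+\zeta\big),\qquad\zeta\in V,\quad|\zeta|\le2^{-3g}.$$

Let $w^*$ be the input of $y'_{M+1}$. We need three facts.

- **(I1)** Old inputs are distinct and have norm $\asymp\varepsilon$. Indeed, each worker differs from the convoy when it joins, and the convoy moves by homotheties. The norms follow from the type 2 bounds at round $L-n$.
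- **(I2)** Old inputs other than $w^*$ are orthogonal to $F$, to $e_0,\dots,e_{n-1}$, and to $b,Rb,R^2b$. Before $R^{-1}$ is applied, they involve only $b$, $R^{-1}b$ and directions of rounds before $L-n$.
- **(I3)** The input $w^*$ is at distance $\Omega(\varepsilon2^{-a/2})$ from the other old inputs, because its separation $\Omega(r_\gamma)$ is halved $a+n$ times and later helpers are at least as far. By (2), it is orthogonal to $F$. It has components $O(\varepsilon2^{-a})$ along each $e_k$ with $k<n$, and $O(2^{-n})$ along $b,Rb,R^2b$. Also $\langle u,w^*\rangle=2\alpha\beta^*$.

Assign the old inputs bijectively to the roles, writing $w_j$ for the input given role $j$, subject to three rules.

1. The runner keeps its role.
2. The input $w^*$ gets role $y_{\gamma_1}$.
3. Roles in blocks $m\ge M-7$ go to workers that were in the convoy at round $s_{M-7}$.

The last rule is feasible because there are at most $51g$ such roles and at least $4g(M-8)$ such workers.

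Put $w_0=s$ and $Y_0=0$, and define
$$S_j=u-w_j+2Y_j+2\beta_jb.$$
We choose $\beta$ so that
$$|S_j|^2=1-|w_j|^2\qquad\text{for all }j.\tag{5}$$
By (N3), (I2) and (I3), $\langle u,2Y_j-w_j\rangle=0$. With the inputs held fixed, (5) is therefore a quadratic equation for $\beta_j$ with constant term $O(\varepsilon^2)$ and linear coefficient $4\alpha+o(1)$. Its small root is $O(\varepsilon^2)$. The inputs depend continuously on $\beta$, so Brouwer's theorem gives a solution.

The map $A(v)=Rv-\zeta$ satisfies $A^{10}=\mathrm{id}$. Let $\mathcal S$ be the union of the $A$-orbits of the points $S_j-(1-\kappa)u$, and start the store at $Q+\mathcal S$. Each point of $\mathcal S$ is within $o(\kappa)$ of some $\kappa R^tu$, and within $O(\varepsilon)$ of $V$.

In input coordinates, the store before the reset is exactly $(1-\kappa)u+\mathcal S$. In the reset, each old input $w_j$ moves toward $S_j$, and each young input moves toward $S_0$. After translation by $-u/2$, the results are $Y_j+\beta_jb$, the points (4), and the initial store. The period thus reproduces its starting configuration, scaled by $\lambda$.

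### B.6 Every round is safe

Apply Lemma 9, with the store as the first convoy point and later at the center. After the last gate it plays the helper of round $L$, in direction $Ru$. Only the choices of target at the gates and at the reset remain to be checked.

**Gates $2\le m\le M$.** By (1), $y_\gamma-y'_m$ is $r_\gamma f_m$, plus a term $o(r_\gamma)$ in directions of block $m$ from the gate onward, minus $2\mu_{m+1}f_{m+1}$.

Nominally, a cargo point is at $c_\gamma+2\mu_{m+1}f_m$, plus a term $o(r_\gamma)$ orthogonal to the directions of block $m$. Hence $\phi=(1.2+o(1))\mu_{m+1}r_\gamma$ on the cargo.

On the convoy $\phi$ vanishes, except for the worker $y'_{m-1}$. Its component $2\mu_mf_m$ has been halved more than $3g$ times, so its value is $o(\mu_{m+1}r_\gamma)$. The errors and the store's diameter are $o(\mu_{m+1})$. By (3), every mover is farther from its own target.

**Gate $M+1$.** By (2) and (N2), $\phi=(0.6+o(1))\mu_{M+1}r_\gamma$ on the store. The additional components of $y'_{M+1}$ in earlier directions and in $V$ are $O(\mu_{M+1})$, and the convoy's offsets in these directions are $o(r_\gamma)$. The same argument applies.

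**Gate 1.** Nominally $\phi=0$ on the convoy, while
$$\phi(Q)=2^{-(n+k_0+g-1)}(\tfrac12-\kappa)\alpha\beta^*=2^{-2n-g-o(g)}.$$
Cargo helpers have $\phi\ge\mu_2r_\gamma\gg2^{-2n}$. (The extra $f_1$-component of $y'_{M+1}$ is positive and only increases $\phi$.)

The shape of the store changes $\phi$ by $2^{-(n+k_0+g)}O(\kappa\beta^*+\varepsilon^2)=o(\phi(Q))$. All $V$-components are $O(2^{-n})$, so the errors change the left side of (3) by at most $2^{-n+o(g)}\varepsilon^2=o(\phi(Q))$. Again every mover is farther from its own target.

**Reset.** Inputs have $V$-components $o(1)$, and $\langle u,R^tu\rangle\le\frac12$ for $0<t<10$. The store point farthest from an input $z$ is therefore one of the $S_j$. By (5), it minimizes
$$|z-w_j|^2+4\langle z,Y_j+\beta_jb\rangle.\tag{6}$$

- For an old input other than $w^*$, the second term is zero by (I2). Its own index is the unique minimizer.
- For $w^*$, the second term is $O(n\varepsilon^22^{-2a}+2^{-2n})$. This is negligible against the squared separation $\Omega(\varepsilon^22^{-a})$.
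- For a young input, $|z|\ge\varepsilon$. Index $0$ gives $|z|^2-(2+o(1))\sigma|z|$. Every other index gives at least $|z|^2-O(\varepsilon2^{-a}|z|)$. So index $0$ is the unique minimizer.

### B.7 Stability

*Proof of Theorem 3.* Let $Z$ be the starting configuration, with the runner marked. Duplicate the runner any number of times, perturb every point by at most $\delta$, and follow the schedule. The store moves by homotheties, so its errors have diameter at most $2\delta\lambda^t$ after $t$ periods.

Let $I_t$ and $D_t$ be the two error diameters of Lemma 10, taken at the start of period $t$ and divided by $\lambda^t$. That lemma and the third assignment rule give
$$I_{t+1}\le\Gamma(D_t+2^{-24g}I_t)+O(\delta),\qquad D_{t+1}\le\Gamma2^{-24g}I_t+O(\delta).$$
Since $D_t\le I_t$, we get $I_{t+2}\le3\Gamma^22^{-24g}I_t+O(\Gamma\delta)$. The coefficient is $2^{-2g+o(g)}$. Fix $g$ large. Then $I_t=O_g(\delta)$ for all $t$.

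Let $B_t\lambda^t$ be the distance from the error of one store point to the convex hull of the workers' errors. Each move of the store halves its distance to that hull, and the reset moves the workers halfway to the store. Hence
$$B_{t+1}\le B_t/2+I_t/\lambda+O(\delta).$$

Up to translation, all errors in period $t$ are therefore $O_g(\delta)\lambda^t$. For small $\delta$ every round remains safe, whatever the number of runners.

Finally, $\lambda=2^{-(M+10+o(1))g}$, and each runner moves in $N\ge(1-o(1))Mg/\log_2(1/\omega)$ rounds. So $\lambda^{1/N}\ge\omega^{1+10/M}-o(1)$. Choose $q$ near $3/4$, then $M$ large, then $g$ large. ∎

## Appendix C: Gathering the Vertices

*Proof of Theorem 2.* We proceed in three steps.

**Step 1: make all vertices move toward one point.** Let $v$ be a net point near the boundary of the unit ball, and take it as the origin. The *axis* is the ray from $v$ through the ball's center. Keep in the face $v$, the herd, and the net points within $1^\circ$ of the axis whose norms lie in $[0.7,1.5]$. Every longest edge of this face contains $v$, and we never move $v$.

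Let $p$ be one of these net points. When $vp$ is first selected, every vertex $z\ne v$ of the cell satisfies $|z-p|\le|p|$. Hence $\psi(z)=\langle z,p\rangle/|p|>0$, and from then on all vertices stay in a fixed pointed cone.

A selected edge that avoids $v$ subtends at least $60^\circ$ at $v$. Move the end that makes the larger angle with $p$. This end is not in the face.

Such moves happen only finitely often. Once every vertex other than $v$ has moved, all values of $\psi$ are comparable to the diameter. Put $\hat z=z/\psi(z)$. A move of $z$ toward $w\neq v$ replaces $\hat z$ by $(1-t)\hat z+t\hat w$, with $t$ bounded away from $0$ and $1$. Since $|\hat w|\le|\hat z|$ and $|\hat z-\hat w|\ge1$, this lowers $|\hat z|^2$ by at least $t(1-t)$. Moves toward $v$ leave $\hat z$ unchanged.

Eventually, then, every move halves a vertex toward $v$. From that time on, any two vertices satisfy $|z-w|\le\max(|z|,|w|)$.

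**Step 2: isolate a class.** Let $\theta=10^{-4}$. Pigeonhole on $\log_2|z|$ modulo $1$ and on the angle with the axis. This gives a *class*, containing an absolute constant fraction of $U$. At some moment, and in suitable units, its norms lie in $[1,1+\theta]$ and its axial coordinates lie within $\theta$ of a common value $x$.

Continue until the diameter is below $1$, so that the class has been halved. If part of the herd has norm at least $0.992$, continue until the diameter is below $0.99$. In either case there is a net point $y$ near the axis, of norm $t\in[0.98,1]$, such that the herd lies between $v$ and $y$, at least $0.002$ from $y$. The net is still $O(\delta')$-dense within $10^{-3}$ of $y$.

Up to $O(\theta)$, the class has norm $1/2$, squared distance $t^2-tx+\frac14$ from $y$, and squared diameter at most $\min(\frac14,1-x^2)$. In units of its squared distance from $y$, it therefore has squared diameter at most $0.71$ and squared distance at most $0.27$ from the axis.

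**Step 3: run a staircase.** Choose a new unit of length, between $10^{-5}$ and $10^{-4}$, so that the distance from $y$ to the class is a power of two.

From the net, select the helpers of $k$ stairs with ratio $0.7$. The first squared radius is $0.9$, and the first center is on the axis, at distance $1$ from $y$ toward $v$. Choose their directions from among many mutually orthogonal frames perpendicular to the axis. By averaging, for some frame half of the class has negligible projection on it. Keep that half.

Also keep $y$, the herd, and the net points in a ball about the last center $c_k$ whose radius is a small constant times $r_k$. Discard everything else.

Any two vertices of the class and herd subtend less than $60^\circ$ at $y$. The helpers have axial distance $1$ from $y$ and squared distance at most $1.9$. So, while some vertex of the class or herd is farther than $1.39$ from $y$, every longest edge joins such a vertex to $y$.

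Halve these vertices toward $y$ until the class is at distance about $1$ and the herd is at a distance in $[0.69,1.4]$. Then discard $y$. Together they now have squared distances at most $0.3$ from the first center and squared diameter at most $0.72$. These values satisfy the type 3 bounds of Lemma 9.

Run the $k$ stairs, discarding each helper after use. The class and herd end within $O(2^{-k})$ of $c_k$, while the retained ball has radius $\Omega(0.7^{k/2})$. Choosing $k$ large, and then $\delta'$ small, gives a $\delta$-rich face. ∎

## Appendix D: Consequences for Tree Search

*Proof of Corollary 5.* Here $w^*(\alpha)=\alpha$ and $G(\alpha)-\min G=\frac12|\alpha-\alpha^*|^2$. The loss is smooth and strongly convex, with bounded gradients on $\triangle$.

Let $\alpha_h\alpha'_h$ be a longest edge of the cell $S_h$ from Theorem 4, and let $\alpha_\infty$ be the limit of the branch. Along a subsequence, the directions of these edges converge to a unit vector $v$. Since
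$$G(\alpha_h)-G(\alpha'_h)=\big\langle\alpha_h-\alpha'_h,\ \tfrac12(\alpha_h+\alpha'_h)-\alpha^*\big\rangle,$$
the variation of $G$ on $S_h$ is $\Omega(\operatorname{diam}S_h)$ along this subsequence, unless $\langle v,\alpha_\infty-\alpha^*\rangle=0$. For almost every $\alpha^*$, validity therefore forces $\rho_2\ge\varrho^{1/(K-1)}$.

For interior $\alpha^*$ and large $h$, the near-optimal set is a ball of radius $\asymp\rho_2^{h/2}$. Cells of height $h$ have volume $\asymp2^{-h}$, so $\Omega(2^h\rho_2^{h(K-1)/2})$ of them meet it. Hence
$$d(\nu_2,\rho_2)\ge\frac{\log2}{\log(1/\rho_2)}-\frac{K-1}2.\tag{7}$$
We may take $\varrho$ as close to $\sqrt3/2$ as we like, and $\log2/\log(2/\sqrt3)>4.818$. This gives $d\ge4.31(K-1)$.

Maubach's rule divides a Kuhn simplex into half-size copies every $K-1$ levels [10]. Its affine image in $\triangle$ therefore has cell diameters $O(2^{-h/(K-1)})$, so $\rho_2=2^{-1/(K-1)}$ is valid. These cells are eventually smaller than the near-optimal ball, so the volume count is tight. Then (7) holds with equality, and $d=(K-1)/2$. ∎
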